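\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand\Eb{{\mathbb E}}
\newcommand\Fb{{\mathbb F}}
\newcommand\Rb{{\mathbb R}}
\newcommand\Zb{{\mathbb Z}}
\newcommand\Hc{{\mathcal H}}
\newcommand\Kc{{\mathcal K}}
\newcommand\Lc{{\mathcal L}}
\newcommand\Mc{{\mathcal M}}
\newcommand\Pc{{\mathcal P}}
\newcommand\Rc{{\mathcal R}}
\newcommand\Sc{{\mathcal S}}
\newcommand\Wc{{\mathcal W}}
\newcommand\tr{{\mathrm{tr}}}
\newcommand\wt{\widetilde}
\newcommand\vnt{\mathbin{\overline\otimes}}

\begin{document}

\title[Vandermonde factors]{Classification of the factors generated by two or more random Vandermonde matrices and the diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}


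\begin{abstract}
Take $k$ independent random Vandermonde matrices with uniformly distributed nodes, whose exponents fill out a dilate of a bounded open Jordan measurable set $\Omega\subset\Rb^d$ of volume one.
In the large size limit, these and the deterministic diagonal matrices generate a II$_1$ factor.
For $k\ge2$, this factor is shown to have trivial fundamental group and to determine $k$, $d$ and, up to affine maps and null sets, $\Omega$.
For $k=1$, it is strongly solid and does not embed in a free group factor, and $\Omega$ is determined in the same sense by the factor together with its diagonal subalgebra.
\end{abstract}

\maketitle

\section{Introduction}

Write $[k]=\{1,\ldots,k\}$ and, for $\xi,z\in\Rb^d$, write $\chi_\xi(z)=\exp(2\pi\sqrt{-1}\,\xi\cdot z)$.

\begin{defi}
A {\em band} is a bounded open subset $\Omega$ of some $\Rb^d$, $d\ge1$, that has Lebesgue measure $1$ and whose boundary is null.
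An {\em affine equivalence} between bands $\Omega\subset\Rb^d$ and $\wt\Omega\subset\Rb^{\tilde d}$ is an affine bijection $\phi:\Rb^d\to\Rb^{\tilde d}$ such that $\phi(\Omega)=\wt\Omega$ up to a null set.
Its existence forces $d=\tilde d$.
\end{defi}

\begin{defi}
Let $\Omega$ be a band, let $k\ge1$ and put $I_n=\Zb^d\cap n\Omega$.
Let $\theta_{i,c}$, for $i\in I_n$ and $c\in[k]$, be independent and uniformly distributed in $\Rb^d/\Zb^d$.
The {\em random Vandermonde matrices} $X_{n,1},\ldots,X_{n,k}$ with band $\Omega$ have entries
\[
X_{n,c}(i,j)=n^{-d/2}\chi_j(\theta_{i,c}),\qquad i,j\in I_n.
\]
For $g\in C_b(\Omega)$, we let $\Delta_n(g)$ be the diagonal matrix with entries $g(j/n)$, $j\in I_n$.
\end{defi}

The band $(0,1)$ gives the usual random Vandermonde matrices.
Ryan and Debbah~\cite{RD} expressed their asymptotic alternating moments as sums, over set partitions, of volumes of polytopes.
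Cubes in $\Rb^d$ occur in the sampling of multidimensional signals~\cite{NCV}.
For $k=1$ and $\Omega=(0,1)$, Boedihardjo and Dykema~\cite{BD} proved that the joint $*$-moments with diagonal matrices converge to those of a $C[0,1]$-valued R-diagonal element.
Dykema~\cite{D} reduced the $C[0,1]$-valued generating function of the alternating moments to a series indexed by purely crossing partitions.

Those papers describe the limit by its moments.
Here we ask what von Neumann algebra it generates, and how much of the moments survives in that algebra once the generators are forgotten.
We first make sure that the algebra exists.

\begin{thm}\label{thm:limit}
For every band $\Omega$ and every $k\ge1$, there are a II$_1$ factor $(M,\tau)$, a trace-preserving copy $B\subset M$ of $L^\infty(\Omega)$, and $x_1,\ldots,x_k\in\bigcap_{r<\infty}L^r(M)$ with the following properties.
The algebra $M$ is generated by $B$ and the $x_c$.
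The joint $*$-moments of the $X_{n,c}$ and the $\Delta_n(g)$, $g\in C_b(\Omega)$, with respect to $\Eb\circ\tr$, converge to those of the $x_c$ and the $g$.
These properties determine $(M,B,x_1,\ldots,x_k)$ up to isomorphism.
\end{thm}

We denote this factor by $M_k(\Omega)$.
Our main result is the following, in which $M^t$ denotes the amplification of $M$ by $t$.

\begin{thm}\label{thm:main}
Let $\Omega,\wt\Omega$ be bands, let $t>0$ and suppose $\max(k,\tilde k)\ge2$.
Then
\[
M_{\tilde k}(\wt\Omega)\cong M_k(\Omega)^t
\]
if and only if $t=1$, $k=\tilde k$ and the two bands are affinely equivalent.
Moreover, for every isomorphism $\Theta:M_{\tilde k}(\wt\Omega)\to M_k(\Omega)$ there are a unitary $u\in M_k(\Omega)$ and an affine equivalence $\phi$ such that $u^*\Theta(g)u=g\circ\phi$ for all $g\in L^\infty(\wt\Omega)$.
\end{thm}

Thus, for $k\ge2$, the fundamental group $\{t\mid M^t\cong M\}$ of $M=M_k(\Omega)$ is trivial.
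Different numbers of the usual Vandermonde matrices give different factors.
With $k=2$, a square and a disc give different factors, and so do any two of the bands $(0,\frac12)\cup(a,a+\frac12)$, $a\ge\frac12$.
For $k\ge2$, the abstract factor determines $B$ up to unitary conjugacy, together with the affine structure of its spectrum.
It therefore determines all the polytope volumes that are attached to the band in~\eqref{eq:moments} below.

By contrast, $k$ independent complex Gaussian matrices and the $\Delta_n(g)$ generate in the limit the free group factor $L(\Fb_{2k+1})$, whatever the band~\cite{Vo}.
According to the recent preprint~\cite{OAI}, which we do not use, the free group factors are all isomorphic and have full fundamental group.

We do not settle the isomorphism problem when $k=\tilde k=1$, and we do not study the algebra generated by the $x_c$ without $B$.
For one matrix we prove the following.
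Recall that a II$_1$ factor is {\em strongly solid} if the normalizer of each diffuse amenable subalgebra generates an amenable algebra.

\begin{thm}\label{thm:one}
Let $\Omega$ and $\wt\Omega$ be bands.
\begin{enumerate}[label=(\alph*),leftmargin=24pt]
\item $M_1(\Omega)$ does not embed in a free group factor, and neither does any $M_k(\Omega)$.
\item $M_1(\Omega)$ is strongly solid.
\item The inclusions $L^\infty(\Omega)\subset M_1(\Omega)$ and $L^\infty(\wt\Omega)\subset M_1(\wt\Omega)$ are isomorphic if and only if the bands are affinely equivalent.
\end{enumerate}
\end{thm}

The first factors with trivial fundamental group are due to Popa~\cite{Po1}.
Strongly solid amalgamated free products of amenable algebras that are not free group factors were constructed by Houdayer~\cite{Ho}.
Our proofs use, as quoted results, the rigidity theorems of~\cite{Po1,IPP,PV,Io,Va} and Gaboriau's theorem on cost~\cite{Ga}.
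What we add is an operator model that makes these results applicable to Vandermonde matrices, and a way to read the band from the factor.
The latter is in the spirit of Neshveyev and St\o rmer~\cite{NS}, who recover a weakly mixing action of a discrete abelian group from two maximal abelian subalgebras of its crossed product.

In Section~\ref{sec:model} we build $M_k(\Omega)$ from a random tree of Poisson processes, and in Section~\ref{sec:matrices} we show that it is the limit of the matrices.
In Section~\ref{sec:waves} we recover $k$ and $\Omega$ from a certain subalgebra and two of its abelian subalgebras.
Section~\ref{sec:class} locates these inside the abstract factor when $k\ge2$, and Section~\ref{sec:one} treats $k=1$.

\medskip
\noindent
{\bf Notation.}
$\Pc(q)$ is the set of partitions of $[q]$ and $\tr$ is the normalized trace on matrices.
Functions on $\Omega$ are extended by zero, and $\check g(z)=\int g(\xi)\chi_\xi(z)\,d\xi$.
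Objects belonging to $(\tilde k,\wt\Omega)$ carry a tilde, and null sets are discarded without comment.

Subalgebras need not contain the unit, and $E_F$ is the trace-preserving conditional expectation onto $F$.
A {\em masa} of a von Neumann algebra $G$ is a subalgebra $F$ that is maximal abelian in $1_FG1_F$.
Its {\em corners} are the algebras $Fq$, for nonzero projections $q\in F$.
Abelian subalgebras $F_1,F_2$ are {\em conjugate} in $G$ if $w^*F_1w=F_2$ for some $w\in G$ with $ww^*=1_{F_1}$ and $w^*w=1_{F_2}$.
A partial isometry {\em normalizes} $F$ if it is zero or conjugates two corners of $F$.

\section{Partitions and trees of Poisson processes}\label{sec:model}

Fix $k$ and $\Omega$.
A {\em row} has a {\em mark} in $\Omega$ and has $k$ {\em nodes}, one of each color $c\in[k]$.
A {\em sheet} is a copy of $\Rb^d$ with no preferred origin, so that the difference of two of its points is a vector in $\Rb^d$.
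One should think of a sheet as a small piece of the torus, magnified $n$ times.

\begin{defi}
The {\em random configuration} is grown from a root row having a uniformly distributed mark.
Whenever a node does not yet lie on a sheet, we place it on a new sheet, and we put on this sheet an independent Poisson process of intensity $k$.
Each point of that process receives an independent uniform color, and becomes the node of that color of a new row with an independent uniform mark.
\end{defi}

The rows and sheets are the vertices of a tree, whose edges are the nodes.
Let $(Y,\mu)$ be the resulting standard probability space of rooted configurations, let $m(y)$ be the mark of the root of $y$, and let $\Sc$ be the equivalence relation of changing the root.
All marks in a configuration are distinct.
So we may identify the rows of $y$ with the elements of its class $[y]$, and its nodes with the elements of $[y]\times[k]$.
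Let $\Rc$ be the equivalence relation on $Y\times[k]$ of lying on the same sheet.

Decorate each node of a sheet with its color and with the branch of the tree that hangs from it.
Then $Y\times[k]$, with normalized measure, is the Palm space of a Poisson process with independent, identically distributed decorations~\cite{LP}.
Hence $\Rc$ is the cross section equivalence relation of the translation action of $\Rb^d$ on that process, which is essentially free and mixing.
This has three standard consequences (see \cite[Proposition~4.3]{KPV} and~\cite{CFW}).
\begin{enumerate}[label=(P\arabic*),leftmargin=32pt]
\item\label{P1} $\Rc$ is measure preserving, ergodic and hyperfinite.
The Voronoi cell of a node in its sheet has mean volume $1/k$.
\item\label{P2} Since the classes of $\Rc$ are infinite, a measurable set that meets each of them in a finite set is null.
\item\label{P3} If a measurable function $h$ satisfies $h(u)=\chi_\xi(u-u')h(u')$ for $(u,u')\in\Rc$, then $h$ is constant, and $h=0$ unless $\xi=0$.
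Indeed, $h$ extends to an eigenfunction of the translation action.
\end{enumerate}

\begin{lemma}\label{lem:free}
$\Sc$ is the orbit relation of a free, ergodic, measure preserving action of the free group $\Fb_k$.
\end{lemma}
\begin{proof}
By~\ref{P1}, there is a measure preserving automorphism $T_1$ of $Y$ that generates the restriction of $\Rc$ to $Y\times\{1\}$.
By ergodicity, for $2\le c\le k$ there is a measure preserving automorphism $T_c$ of $Y$ with $((y,1),(T_cy,c))\in\Rc$.
The edges joining $(y,1)$ to $(T_cy,c)$, for $c\in[k]$, form a spanning tree on the nodes of each sheet.
The sheets are attached to one another in the pattern of a tree.
So the edges joining $y$ to $T_cy$ form a spanning tree on each class of $\Sc$, without loops or repetitions.
This says that $T_1,\ldots,T_k$ generate a free action with orbit relation $\Sc$.
The action is ergodic because $T_1$ is.
\end{proof}

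Put $A=L^\infty(Y)$ and $N=A\rtimes\Fb_k$.
The II$_1$ factor $N$ is amenable if and only if $k=1$.

For a sheet $\sigma$, let $\Kc_\sigma\subset L^2(\sigma)$ consist of the functions whose Fourier transforms vanish off $\Omega$.
Let $\Kc_y$ be the direct sum of the $\Kc_\sigma$ over all sheets of $y$.

\begin{defi}
Let $P$ be the von Neumann algebra of bounded measurable fields of operators on $\ell^2([y])\oplus\Kc_y$ that do not depend on the choice of root.
Let $e,p\in P$ be the projections onto the two summands.
For $g\in L^\infty(\Omega)$, we identify $g$ with $g\circ m\in A$, and we let $\beta(g)\in pPp$ be convolution with $\check g$ on every sheet.
These two copies of $L^\infty(\Omega)$ are denoted by $B$ and $C$, respectively, and $D=B\oplus C$.
\end{defi}

By~\cite{FM} we have $ePe=N$.
Here $A$ acts diagonally, and each $T$ in the full group of $\Sc$ gives the unitary $u_T:\delta_y\mapsto\delta_{Ty}$.
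Cutting the sheets into Voronoi cells embeds $\Kc_y$ in $\ell^2([y])\otimes L^2([k]\times\Rb^d)$, independently of the root.
So $P$ is a corner of $N\vnt\mathbb B(\ell^2)$.
Let $\tau$ be its trace, normalized by $\tau(e)=1$.
The $k$ cells of a row have total mean volume $1$, and therefore $\tau(\beta(g)^*\beta(g))=\int|\check g|^2=\int|g|^2$.
Thus $\beta$ preserves the trace, $\tau(p)=1$, and $P$ is a II$_1$ factor.

Sending $a\in pPe$ to the section $y\mapsto a\delta_y$ gives an identification
\begin{equation}\label{eq:sections}
pL^2(P)e=\int_Y^\oplus\Kc_y\,d\mu(y).
\end{equation}
Let $s_c^*$ be the section whose value at $y$ is the function $z\mapsto\check1(z-(y,c))$ on the sheet through the node $(y,c)$.
This is the reproducing kernel at that node, so $s_c\in eL^2(P)p$ is the operator that samples a function at the nodes of color $c$.
The $(y,y')$ entry of $s_c\beta(g)s_{c'}^*\in L^1(N)$ is
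\begin{equation}\label{eq:entry}
\check g\big((y,c)-(y',c')\big),
\end{equation}
read as zero when the two nodes are on different sheets.

Fix $q\ge1$ and colors $c_l,c_l'$ for $l\in[q]$.
For $\pi\in\Pc(q)$, let $\pi(l)$ be the block containing $l$, with indices taken modulo $q$.

\begin{defi}
Let $G_\pi$ be the directed graph with $q$ edges and no isolated vertices whose $l$-th edge goes from $(\pi(l),c_l)$ to $(\pi(l+1),c_l')$.
Let $H_\pi$ be the bipartite multigraph on the blocks of $\pi$ and the components of $G_\pi$ in which each vertex $(V,c)$ of $G_\pi$ gives an edge between $V$ and the component of $(V,c)$.
We call $\pi$ {\em admissible} if $H_\pi$ is a tree.
A {\em flow} on $G_\pi$ is a labeling $(\xi_1,\ldots,\xi_q)$ of its edges by vectors in $\Rb^d$ such that, at each vertex, the incoming and outgoing labels have equal sums.
\end{defi}

Flows, and likewise integer flows, are freely parametrized by their values off a spanning forest.
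We integrate over flows using Lebesgue measure in these coordinates; it does not depend on the forest.
When $k=1$, every partition is admissible.

The sequence $\pi(1)$, component of edge $1$, $\pi(2)$, component of edge $2,\ldots$ is a closed walk that covers $H_\pi$, so $H_\pi$ is connected.
If $H_\pi$ is a tree, this walk crosses each edge equally often in both directions, which means that each vertex of $G_\pi$ has equal in-degree and out-degree.
Therefore, {\em for admissible $\pi$, constant labelings are flows}.
In particular, no edge is then a bridge, and any one $\xi_l$ may be taken as a free coordinate.

\begin{lemma}\label{lem:moments}
We have $\|s_c\|_{2q}^{2q}\le q!$ for all $q$.
For $f_l,g_l\in L^\infty(\Omega)$,
\begin{equation}\label{eq:moments}
\tau\bigg(\prod_{l=1}^qf_ls_{c_l}\beta(g_l)s_{c_l'}^*\bigg)
=\sum_{\pi\text{ admissible}}\ \prod_{V\in\pi}\bigg(\int\prod_{l\in V}f_l\bigg)\int_{\text{flows}}\prod_{l=1}^qg_l(\xi_l)\,d\xi.
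\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $g_l\in C_c^\infty(\Omega)$.
Let $b_R\in A$ be the indicator function of the set of $y$ for which
\[
\sum_{c}\ \sum_{u\,\Rc\,(y,c)}\big(1+|u-(y,c)|\big)^{-d-1}\le R.
\]
Then $b_R$ increases to $e$ as $R\to\infty$.
By Schur's test, each $b_Rs_{c_l}\beta(g_l)s_{c_l'}^*b_R$ is bounded.
With every $s_c$ replaced by $b_Rs_c$, the left side of~\eqref{eq:moments} becomes
\[
\int\sum_{y_2,\ldots,y_q\in[y_1]}\ \prod_{l=1}^qb_R(y_l)\,f_l(m(y_l))\,\check g_l\big((y_l,c_l)-(y_{l+1},c_l')\big)\,d\mu(y_1).
\]
Sort the terms by the partition $\pi$ that records which of the $y_l$ coincide.
A nonzero term maps the connected graph $H_\pi$ into the tree of rows and sheets, injectively on edges.
So $\pi$ is admissible and this map is an embedding.

Omit the factors $b_R$ for a moment, and apply the multivariate Mecke formula \cite[Theorem~4.4]{LP} one sheet at a time, starting from the root.
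The nodes of a given color have intensity $1$.
The contribution of $\pi$ is therefore the product of the mark integrals in~\eqref{eq:moments} and of
\[
\int\prod_{l=1}^q\check g_l(z_{\text{tail of }l}-z_{\text{head of }l})\,dz,
\]
where we integrate over the positions of all vertices of $G_\pi$ except one in each component.
This integral converges absolutely, so dominated convergence applies as $R\to\infty$.
Now insert the definition of $\check g_l$ for the edges off a spanning forest, and integrate over the differences along the edges of the forest.
Fourier inversion gives the integral over flows.

When $|f_l|,|g_l|\le1$, each summand in~\eqref{eq:moments} has modulus at most $1$.
So for $h\in C_c^\infty(\Omega)$ with $0\le h\le1$, we get $\lim_R\|b_Rs_c\beta(h)\|_{2q}^{2q}\le|\Pc(q)|\le q!$.
Lower semicontinuity of $\|\cdot\|_{2q}$ on $L^2(P)$ gives the bound on $s_c$.
H\"older's inequality now allows us to remove $b_R$ from the left side.
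Both sides of~\eqref{eq:moments} are continuous under bounded almost everywhere convergence of the $g_l$, which gives the general case.
\end{proof}

For $k=1$, $\Omega=(0,1)$ and $g_l=1$, the integrals over flows are the polytope volumes $w_\pi$ of~\cite{RD,D}.

\begin{lemma}\label{lem:generate}
We have $B'\cap N=A$, and $P$ is generated by $D$ and $s_1,\ldots,s_k$.
\end{lemma}
\begin{proof}
The first assertion holds because the marks are distinct.
Let $P_0$ be the algebra generated by $D$ and the $s_c$, and let $A_0=A\cap P_0$.
Since $E_A$ is obtained by averaging over the unitary group of $B$, it maps $L^2(eP_0e)$ into $L^2(A_0)$.
Write $A_0$ as the algebra of bounded functions of a Borel map $\rho$ on $Y$; then $m$ factors through $\rho$.
For $g,h\in C_c^\infty(\Omega)$ and $a\in A_0$, we find from~\eqref{eq:entry} that
\[
E_A\big(s_c\beta(g)s_{c'}^*\,a\,s_{c'}\beta(h)^*s_c^*\big)(y)=\sum_{y'}\check g(z_{y'})\,\overline{\check h(z_{y'})}\,a(y').
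\]
The sum is over the $y'$ for which $(y',c')$ is on the sheet of $(y,c)$, and $z_{y'}=(y,c)-(y',c')$.
Letting $a,g,h$ run through countable dense families, we see that $\rho(y)$ determines the finite measures
\[
\sum_{y'}\check g(z_{y'})\,\overline{\check h(z_{y'})}\,\delta_{\rho(y')}.
\]
The points $\rho(y')$ are distinct.
For fixed $z$, the numbers $\check g(z)\overline{\check h(z)}$ are not all zero, and they determine $\chi_{\xi-\eta}(z)$ for $\xi,\eta\in\Omega$, hence they determine $z$.
So $\rho(y)$ determines, for all $c$ and $c'$, the set of pairs $(z_{y'},\rho(y'))$.
By induction on the distance from the root, it determines $y$.
Thus $A_0=A$.

Consequently $L^2(eP_0e)$ is an $A$-subbimodule of $L^2(N)=L^2(\Sc)$, so it is the $L^2$ space of a subset of $\Sc$.
By~\eqref{eq:entry}, this subset contains the graphs of $T_1,\ldots,T_k$.
Hence $eP_0e=N$.
The vectors $\beta(g)s_c^*\delta_{y'}$ span a dense subspace of $\Kc_y$, so $e$ has central support $1$ in $P_0$.
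Choose partial isometries $w_i\in P_0e$ with $\sum_iw_iw_i^*=1$.
Then every $a\in P$ equals $\sum_{i,j}w_i(w_i^*aw_j)w_j^*$, which is in $P_0$.
\end{proof}

It remains to identify row indices with column indices.
We do this by an HNN extension, written as a corner of an amalgamated free product as in~\cite{Ue}.
Compare the description of algebra-valued R-diagonal elements by $2\times2$ matrices in~\cite{BD2}.

\begin{defi}
Let $Q$ be the algebra of $2\times2$ matrices over $L^\infty(\Omega)$, with diagonal $D$.
It is generated by $D$ and a partial isometry $v$ satisfying $v^*v=e$, $vv^*=p$ and $vgv^*=\beta(g)$ for $g\in B$.
Put
\[
\Mc=P*_DQ,\qquad M=M_k(\Omega)=e\Mc e,\qquad x_c=s_cv.
\]
\end{defi}

By Lemma~\ref{lem:generate}, $\Mc$ is generated by $v$, $B$ and the $x_c$.
So $M$ is generated by $B$ and the $x_c$.
We will see in Lemma~\ref{lem:masas} that $M$ is a factor.

By Lemma~\ref{lem:moments}, the real and imaginary parts of $s_c$ and of $x_c$ have finite exponential moments.
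Their bounded Borel functions can therefore be approximated by polynomials in every $L^r$, $r<\infty$.
It follows that words in $D$, the $s_c$ and the $s_c^*$ span a dense subspace of $L^2(P)$, and that the traces of these words determine $(P,D,s_1,\ldots,s_k)$ up to isomorphism.
The same reasoning gives the uniqueness assertion in Theorem~\ref{thm:limit}.

\begin{lemma}\label{lem:affine}
If $\Omega$ and $\wt\Omega$ are affinely equivalent, then there is an isomorphism $M_k(\wt\Omega)\to M_k(\Omega)$ that carries $\wt B$ onto $B$.
\end{lemma}
\begin{proof}
An affine equivalence $\phi$ preserves Lebesgue measure.
For admissible $\pi$, constant labelings are flows, so applying $\phi$ to every label is a measure preserving bijection of the space of flows.
Hence the right side of~\eqref{eq:moments} is unchanged when all $f_l$ and $g_l$ are composed with $\phi$.
This gives an isomorphism $\wt P\to P$ that is composition with $\phi$ on both summands of $\wt D$, and it extends to the amalgamated free products.
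\end{proof}

\section{Asymptotic moments of the random matrices}\label{sec:matrices}

A {\em word} of length $L$ is an expression $w=g_0x_{c_1}^{\epsilon_1}g_1\cdots x_{c_L}^{\epsilon_L}g_L$ with exponents $\epsilon_l\in\{1,*\}$ and coefficients $g_l\in C_b(\Omega)$.
It is {\em alternating} if consecutive exponents differ.
Let $w^{(n)}$ be the corresponding random matrix.
Norms of random matrices are taken with respect to $\Eb\circ\tr$.
Put $\nu=n^d$.
Since the boundary of $\Omega$ is null, we have $|I_n|/\nu\to1$ and $\|\Delta_n(g)\|_r\to\|g\|_r$.

\begin{lemma}\label{lem:alt}
Let $r<\infty$.
Then $\sup_n\|X_{n,c}\|_r<\infty$.
If $w$ is an alternating word with coefficients in $C_c(\Omega)$, then $E_B(w)\in C_c(\Omega)$ and $\|\Eb w^{(n)}-\Delta_n(E_B(w))\|_r\to0$.
\end{lemma}
\begin{proof}
The normalized trace of $\prod_{l=1}^q\Delta_n(f_l)X_{n,c_l}\Delta_n(g_l)X_{n,c_l'}^*$ is
\begin{equation}\label{eq:expand}
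\frac1{|I_n|\nu^q}\sum_{i_1,j_1,\ldots,i_q,j_q\in I_n}\ \prod_{l=1}^qf_l(i_l/n)\,g_l(j_l/n)\,\chi_{j_l}(\theta_{i_l,c_l}-\theta_{i_{l+1},c_l'}).
\end{equation}
Let $\pi$ record which of the $i_l$ coincide.
The product of characters has expectation $1$ if $(j_l)$ is a flow on $G_\pi$, and $0$ otherwise.
If $G_\pi$ has $a$ vertices and $b$ components, then $O(\nu^{|\pi|+q-a+b})$ terms survive.
Since $H_\pi$ is connected, $|\pi|+b-a\le1$, with equality exactly when $\pi$ is admissible.
This proves the bound on $\|X_{n,c}\|_r$.
For coefficients in $C_c(\Omega)$, the admissible partitions give Riemann sums, and the expectation of~\eqref{eq:expand} converges to~\eqref{eq:moments}.

The matrices $\Eb w^{(n)}$ are now bounded in every $L^r$.
So it is enough to prove convergence in $L^2$, and we may ignore a single row or column.
Adding the same $\vartheta$ to all $\theta_{i,c}$ preserves their distribution, and multiplies each $X_{n,c}$ on the right by the diagonal matrix with entries $\chi_j(\vartheta)$.
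If $w$ has odd length, it follows that $\Eb w^{(n)}$ vanishes outside the row or column with index $0$.
In this case $E_B(w)=0$ by freeness, so we are done.

Suppose $w$ has even length and its first exponent is $*$.
The same invariance shows that $\Eb w^{(n)}$ is diagonal.
Its entry at $j\ne0$ is obtained from~\eqref{eq:expand} by fixing the label of one edge to be $j$ and omitting the factor $1/|I_n|$.
If this edge is a bridge, there are no such flows.
Otherwise its label is a free coordinate, and we get a Riemann sum in the remaining ones.
So these entries are $h(j/n)+o(1)$, uniformly in $j$, for some $h\in C_c(\Omega)$.

Suppose $w$ has even length and its first exponent is $1$.
Fixing $i_1$ in~\eqref{eq:expand} gives the same conclusion for the diagonal entries.
For an off-diagonal entry, we define $\pi$, $G_\pi$ and $H_\pi$ in the same way for an open chain $i_1,\ldots,i_{q+1}$.
Again $H_\pi$ is connected, but now the values on two blocks are fixed, so the entry is $O(\nu^{-q}\nu^{|\pi|-2+q-a+b})=O(1/\nu)$.
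The off-diagonal part thus tends to $0$ in $L^2$.

In both cases, multiplying by $\Delta_n(f)$ and using the convergence of~\eqref{eq:expand} shows that $h=E_B(w)$.
\end{proof}

The next proof adapts the counting argument of \cite[Section~3]{BD}.

\begin{prop}\label{prop:conv}
For every word $w$, we have $\Eb\circ\tr(w^{(n)})\to\tau(w)$.
\end{prop}
\begin{proof}
We use induction on the length.
By H\"older's inequality, we may always assume that the coefficients lie in $C_c(\Omega)$.
Lemma~\ref{lem:alt} covers alternating words.
Any other word can be rotated into the form $w_1\cdots w_K$, where each {\em piece} $w_l$ is alternating, of positive length, and its last exponent equals the first exponent of $w_{l+1}$, cyclically.

Each $w_l-E_B(w_l)$ is an element of $\bigcap_rL^r(P)$ that is killed by $E_D$, preceded by $v^*$ if the first exponent is $*$, and followed by $v$ if the last exponent is $1$.
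So exactly one factor $v$ or $v^*$ stands between cyclically consecutive pieces, and freeness gives $\tau\big(\prod_l(w_l-E_B(w_l))\big)=0$.
When this product is expanded, all terms other than $w$ are shorter words.
By induction and Lemma~\ref{lem:alt}, it therefore suffices to show
\begin{equation}\label{eq:centered}
\Eb\circ\tr\bigg(\prod_{l=1}^K\big(w_l^{(n)}-\Eb w_l^{(n)}\big)\bigg)=O(1/\nu).
\end{equation}

Expand this trace in the entries $X_{n,c}(i,j)$ and their conjugates, calling $i$ the row index and $j$ the column index of such an entry.
Each of the $K$ indices between pieces is the row index of one entry and the column index of another.
Of the remaining indices, some number $q$ are row indices twice, and equally many are column indices twice; call the latter {\em pure}.
The length of $w$ is $2q+K$.
Each term is $O(\nu^{-1-q-K/2})$ times $\Eb\prod_l(\zeta_l-\Eb\zeta_l)$, where $\zeta_l$ is a character in those $\theta_{i,c}$ for which $i$ is a row index in the $l$-th piece.
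This expectation is $0$ or $1$.
It is $0$ unless $\prod_l\zeta_l=1$ and every piece shares the value of a row index with another piece.

Fix the partition of the $q+K$ row indices according to their values, and say it has $a$ blocks.
There are $O(\nu^a)$ ways to choose the values.
Form a graph on the blocks, in which each pure index is an edge joining the row indices of its two entries.
All row indices of a piece lie in one component.
Since each component accounts for at least two pieces, the number $b$ of components is at most $K/2$.
Once the values of the row indices are chosen, the condition $\prod_l\zeta_l=1$ prescribes the signed sum of the pure indices at each vertex.
This leaves $O(\nu^{q-a+b})$ choices for them.
Hence $O(\nu^{q+K/2})$ terms survive, and~\eqref{eq:centered} follows.
\end{proof}

Apart from factoriality, this completes the proof of Theorem~\ref{thm:limit}.

\section{Plane waves and the shape of the band}\label{sec:waves}

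\begin{defi}
A {\em plane wave} of frequency $\xi\in\Rb^d$ on a sheet is a function $\psi$ that satisfies $\psi(z)=\chi_\xi(z-z')\psi(z')$ for all $z,z'$.
These form a one-dimensional Hilbert space, normed by the constant $|\psi(z)|$.
Let $\Wc_\xi(y)$ be the direct sum of these lines over all sheets of $y$.
\end{defi}

The fields $\Wc_\xi$ and their tensor products do not depend on the root.
An {\em intertwiner} between two such fields is a bounded measurable field of operators that does not depend on the root.
We write $\cong$ if there is a unitary intertwiner.
The next lemma is an analogue of Mackey's criterion for induced representations.

\begin{lemma}\label{lem:waves}
\begin{enumerate}[label=(\alph*),leftmargin=24pt]
\item An intertwiner $\Wc_\xi\to\Wc_\eta$ is zero if $\xi\ne\eta$, and is a scalar if $\xi=\eta$.
\item For every $r\ge1$, we have $\Wc_{\xi_1}\otimes\cdots\otimes\Wc_{\xi_r}\cong\Wc_{\eta_1}\otimes\cdots\otimes\Wc_{\eta_r}$ if and only if $\xi_1+\cdots+\xi_r=\eta_1+\cdots+\eta_r$.
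\end{enumerate}
\end{lemma}
\begin{proof}
The tensor product is a direct sum of lines indexed by $r$-tuples $(\sigma_1,\ldots,\sigma_r)$ of sheets.
Multiplication of plane waves identifies the sum over constant tuples with $\Wc_{\xi_1+\cdots+\xi_r}$.
Given a nonconstant tuple, consider the path in the tree from $\sigma_i$ to the first member of the tuple that differs from $\sigma_i$, and let $u_i$ be the node through which it leaves $\sigma_i$.
Evaluation at $(u_1,\ldots,u_r)$ identifies the line of this tuple with $\mathbb C$.
Hence
\begin{equation}\label{eq:tensor}
\Wc_{\xi_1}\otimes\cdots\otimes\Wc_{\xi_r}\cong\Wc_{\xi_1+\cdots+\xi_r}\oplus\Lc_r,
\end{equation}
where $\Lc_r$, the $\ell^2$ space of the nonconstant tuples, does not depend on the frequencies.

Let $U:\Wc_\xi\to\Wc_\eta\oplus\Lc_r$ be an intertwiner and let $\psi$ be a plane wave of norm one on a sheet $\sigma$.
Consider the norms of the components of $U\psi$ in all lines other than the line of $\sigma$ in $\Wc_\eta$.
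They do not depend on $\psi$.
If they are not all zero, then their maximum is attained at finitely many lines.
These lines involve a finite nonempty set of sheets other than $\sigma$, and the paths to those sheets leave $\sigma$ through a finite nonempty set of nodes.
By~\ref{P2}, this almost surely happens for no sheet.

Thus $U$ maps into $\Wc_\eta$, and on each sheet it is multiplication by a plane wave of frequency $\eta-\xi$.
Applying~\ref{P3} to the values of these waves at the nodes, we see that $U$ is zero if $\xi\ne\eta$ and is a scalar if $\xi=\eta$.
This gives (a) and, together with~\eqref{eq:tensor}, also (b).
\end{proof}

By Fourier decomposition on each sheet, \eqref{eq:sections} becomes
\begin{equation}\label{eq:disint}
pL^2(P)e=\int_{\Omega\times Y}^\oplus\Wc_\xi(y)\,d\xi\,d\mu(y).
\end{equation}
Here $\beta(g)$ acts on the left as multiplication by $g(\xi)$, and $a\in A$ acts on the right as multiplication by $a(y)$.
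The right action of $u_T$ is $(\psi u_T)(\xi,y)=\psi(\xi,Ty)$.

\begin{lemma}\label{lem:singular}
Every partial isometry in $P$ that normalizes $C$ belongs to $C$.
In particular, $C$ is a masa of $P$.
\end{lemma}
\begin{proof}
For such a partial isometry $w$, there is a measure preserving bijection $\phi$ between two subsets of $\Omega$ with $\beta(g)w=w\beta(g\circ\phi)$.
Left multiplication by $w$ on~\eqref{eq:disint} commutes with the right action of $A$.
So it is given by a measurable field of unitaries $\Wc_\xi(y)\to\Wc_{\phi(\xi)}(y)$, for $\xi$ in the domain of $\phi$.
It also commutes with the right action of the $u_T$, $T\in\Fb_k$.
By Fubini's theorem, the field is an intertwiner for almost every $\xi$.
By Lemma~\ref{lem:waves}(a), $\phi(\xi)=\xi$ and the field is a scalar function $h(\xi)$.
The factor $pPp$ acts faithfully on~\eqref{eq:disint}, so $w=\beta(h)$.
\end{proof}

\begin{prop}\label{prop:shape}
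Let $\Theta:\wt P\to P$ be an isomorphism with $\Theta(\wt A)=A$ and $\Theta(\wt C)=C$.
Then $k=\tilde k$, and there is an affine equivalence $\phi$ such that $\Theta(\tilde\beta(g))=\beta(g\circ\phi)$ for all $g\in L^\infty(\wt\Omega)$.
\end{prop}
\begin{proof}
The isomorphism preserves the traces and carries $\wt N$ onto $N$.
By~\cite{FM}, we may identify $(\wt Y,\wt\Sc)$ with $(Y,\Sc)$ in such a way that $\Theta$ is the identity on $A$.
The orbit relation of a free measure preserving action of $\Fb_k$ has cost $k$ by~\cite{Ga}, so Lemma~\ref{lem:free} gives $k=\tilde k$.
For $T\in\Fb_k$, viewed in the common full group, we have $\Theta(\tilde u_T)=u_T\omega_T$ for a unitary $\omega_T\in A$.

There is a measure preserving bijection $\phi:\Omega\to\wt\Omega$ with $\Theta(\tilde\beta(g))=\beta(g\circ\phi)$, and we must show that it is affine.
As in the last proof, the unitary that $\Theta$ induces between the spaces~\eqref{eq:disint} is given by a field of unitaries $U(\xi,y):\wt\Wc_{\phi(\xi)}(y)\to\Wc_\xi(y)$.
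Comparing the right actions of $\tilde u_T$ and $u_T\omega_T$, we find a conull set $\Omega_0\subseteq\Omega$ such that, for every $\xi\in\Omega_0$,
\[
U(\xi,y)=\omega_T(y)\,U(\xi,Ty)\qquad\text{for almost all $y$ and all $T\in\Fb_k$}.
\]
Let $\xi_1,\ldots,\xi_r,\eta_1,\ldots,\eta_r\in\Omega_0$.
A field $V$ of operators from $\bigotimes_i\Wc_{\xi_i}$ to $\bigotimes_i\Wc_{\eta_i}$ is an intertwiner if and only if
\[
y\mapsto\Big(\bigotimes_iU(\eta_i,y)\Big)^*\,V(y)\,\Big(\bigotimes_iU(\xi_i,y)\Big)
\]
is one, because the scalars $\omega_T(y)^r$ cancel.
By Lemma~\ref{lem:waves}(b),
\[
\sum_i\xi_i=\sum_i\eta_i\quad\Longleftrightarrow\quad\sum_i\phi(\xi_i)=\sum_i\phi(\eta_i).
\]
Since this holds for all $r$, the rule $\xi-\eta\mapsto\phi(\xi)-\phi(\eta)$ extends to an isomorphism between the groups generated by $\Omega_0-\Omega_0$ and by $\phi(\Omega_0)-\phi(\Omega_0)$.
Both of these sets are neighborhoods of $0$.
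We have thus obtained an additive bijection $\Rb^d\to\Rb^{\tilde d}$ that is bounded near $0$.
Such a map is linear, so $\phi$ agrees on $\Omega_0$ with an affine equivalence.
\end{proof}

\section{Classification of the factors}\label{sec:class}

For subalgebras $F,G$ of a finite von Neumann algebra $\Mc$, Popa's relation $F\prec_\Mc G$ of~\cite{Po2} means that there are a projection $q\in F$, a normal $*$-homomorphism $\psi:qFq\to G$ and a nonzero partial isometry $w\in q\Mc\psi(q)$ such that
\begin{equation}\label{eq:prec}
aw=w\psi(a)\qquad(a\in qFq).
\end{equation}
We write $\mathcal N(F)$ for the algebra generated by the unitaries normalizing $F$ in the corner of the ambient algebra determined by $1_F$.
We use four known theorems, stated for $\Mc=P*_DQ$ with $D$ abelian and for $N=A\rtimes\Fb_k$.
\begin{enumerate}[label=(R\arabic*),leftmargin=32pt]
\item\label{R1} (\cite[Theorem~A.1]{Po1}; see also \cite[Theorem~2.5]{HV}.)
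If $F$ and $G$ are masas of a finite von Neumann algebra and $F\prec G$ there, then they have conjugate corners.
\item\label{R2} (\cite[Theorem~1.1]{IPP}.)
If $F\subset P$ and $F\not\prec_PD$, then every $w\in1_F\Mc$ with $Fw\subseteq wP$ belongs to $P$.
\item\label{R3} (\cite[Theorem~A]{Va}, improving on~\cite{Io}.)
If $F\subset\Mc$ is amenable, then $F\prec_\Mc D$, or $\mathcal N(F)\prec_\Mc P$, or $\mathcal N(F)\prec_\Mc Q$, or $\mathcal N(F)$ is amenable.
\item\label{R4} (\cite[Theorem~1.6 and Remark~6.3]{PV}.)
If $F\subset N$ is amenable, then $F\prec_NA$, or $\mathcal N(F)$, taken in $N$, is amenable.
\end{enumerate}
Note that $F\prec D$ implies $F\prec B$ or $F\prec C$.
Inside $\Mc$ it implies $F\prec B$, because $v^*Cv=B$.

\begin{lemma}\label{lem:masas}
\begin{enumerate}[label=(\alph*),leftmargin=24pt]
\item No masa $F$ of $P$ satisfies $F\prec_PB$.
\item Every partial isometry in $M$ that normalizes $A$ belongs to $N$.
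Consequently, $A$ is a masa of $M$ and $M$ is a II$_1$ factor.
\item No corner of $C$ is a masa of $\Mc$.
Conversely, if $F$ is a masa of $P$ but not of $\Mc$, then $F$ and $C$ have corners that are conjugate in $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose~\eqref{eq:prec} holds with $w\in P$ and $\psi$ taking values in $B$.
Then $ww^*\in F$, and every corner of $Fww^*$ again satisfies $\prec_PB$.
Since $B\subset A$, by~\ref{R1} one of these corners is conjugate to a corner of $A$.
So we may assume $F=A$, and then $w\in N$.
There is a Borel map $\Phi$ from a subset of $\Omega$ to $Y$ such that $\psi(a)=a\circ\Phi\circ m$.
By~\eqref{eq:prec}, the $(y,y')$ entry of $w$ vanishes unless $y=\Phi(m(y'))$.
Thus, with positive probability, $y'$ belongs to the countable set $[\Phi(m(y'))]$.
This is impossible, because the conditional distribution of $y'$ given $m(y')$ has no atoms.

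(b) Every corner of $A$ is normalized by a partial isometry of $N$ that is not in $A$.
By Lemma~\ref{lem:singular} and~\ref{R1}, it follows that $A\not\prec_PC$.
Together with (a), this shows that no corner of $A$ satisfies $\prec_PD$.
Now~\ref{R2} gives the first assertion.
In particular $A'\cap M=A'\cap N=A$, and the center of $M$ lies in that of $N$.

(c) For every nonzero projection $q\in B$ we have $Aq\ne Bq$, by (a).
So $C\beta(q)$ is properly contained in the abelian algebra $vAqv^*$.
For the converse, \ref{R2} gives $F\prec_PD$.
By (a) we have $F\prec_PC$, and~\ref{R1} applies.
\end{proof}

Put $M^\infty=M\vnt\mathbb B(\ell^2)$, $N^\infty=N\vnt\mathbb B(\ell^2)$ and $A^\infty=A\vnt\ell^\infty$.
Since $e$ and $p$ are equivalent in $P$, we may regard $P\subset\Mc$ as the upper left $2\times2$ corner of $N^\infty\subset M^\infty$, and we extend $\tau$ accordingly.
By Lemma~\ref{lem:masas}(b), $A^\infty$ is a masa of $M^\infty$ and $\mathcal N(A^\infty)=N^\infty$.
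Since $\Sc$ is ergodic, any two corners of $A^\infty$ whose units have the same trace are conjugate in $N^\infty$.

\begin{lemma}\label{lem:findA}
Suppose $\tilde k\ge2$ and $\Theta:\wt M^\infty\to M^\infty$ is an isomorphism.
Then $\Theta(\wt A^\infty)$ and $A^\infty$ are unitarily conjugate.
\end{lemma}
\begin{proof}
Choose a nonzero projection $\tilde q\in\wt A$ of small trace.
After an inner perturbation, $\Theta(\tilde q)\le e$.
Then $F=\Theta(\wt A\tilde q)$ is a masa of $\Mc$, and $G=\mathcal N(F)=\Theta(\tilde q\wt N\tilde q)$ is a nonamenable factor.
We claim that $F\prec_\Mc A$.

This is clear if $F\prec_\Mc D$, since $B\subset A$.
Otherwise, because $Q$ is amenable, \ref{R3} gives $G\prec_\Mc P$.
Take $q\in G$, $\psi:qGq\to P$ and $w$ as in~\eqref{eq:prec}.
Since $G$ and $P$ are II$_1$ factors, we may shrink and conjugate so that $q\in F$ and $\psi(q)\le e$.
The support of $E_N(w^*w)$ commutes with the range of $\psi$.
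Cutting $\psi$ by it, we may assume that this support is $\psi(q)$.

Now $\psi$ is injective and $\mathcal N(\psi(Fq))$ contains the nonamenable factor $\psi(qGq)$.
By~\ref{R4}, there are a projection $q_1\in Fq$, a normal $*$-homomorphism $\psi_1:Fq_1\to A$ and a nonzero $w_1\in\psi(q_1)N$ such that $\psi(a)w_1=w_1\psi_1(a)$ for $a\in Fq_1$.
Then $aww_1=ww_1\psi_1(a)$.
Also $ww_1\ne0$, because $E_N(w_1^*w^*ww_1)=w_1^*E_N(w^*w)w_1\ne0$.
Taking the polar part of $ww_1$ proves the claim.

By~\ref{R1}, $\Theta(\wt A^\infty)$ and $A^\infty$ have conjugate corners of finite trace.
Each of these two masas is the direct sum of countably infinitely many corners conjugate to its given corner.
Adding up the resulting partial isometries gives the required unitary.
\end{proof}

The next lemma holds for all $k,\tilde k\ge1$.

\begin{lemma}\label{lem:findC}
Let $\Theta:\wt M^\infty\to M^\infty$ be an isomorphism that multiplies the trace by $t$ and satisfies $\Theta(\wt A^\infty)=A^\infty$.
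Then $t=1$ and $k=\tilde k$.
Moreover, there are an affine equivalence $\phi$ and $u\in M^\infty$ with $uu^*=\Theta(\tilde e)$, $u^*u=e$ and $u^*\Theta(g)u=g\circ\phi$ for all $g\in\wt B$.
\end{lemma}
\begin{proof}
Taking normalizers gives $\Theta(\wt N^\infty)=N^\infty$.
So $F=\Theta(\wt C)$ is a masa of $N^\infty$, and none of its corners is a masa of $M^\infty$.
A corner of $F$ of small trace can be conjugated into $P$ within $N^\infty$.
By Lemma~\ref{lem:masas}(c), every corner of $F$ therefore has a further corner that is conjugate in $N^\infty$ to a corner of $C$.

By a maximality argument, there are partial isometries $w_i\in N^\infty$ that conjugate corners of $F$ to corners of $C$ and satisfy $\sum_iw_iw_i^*=\Theta(\tilde p)$.
For $i\ne j$, the partial isometry $w_iw_j^*$ normalizes $F$ and has orthogonal initial and final projections.
By Lemma~\ref{lem:singular}, applied in $\wt P$, it is zero.
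Hence $w=\sum_iw_i$ is a partial isometry with $ww^*=\Theta(\tilde p)$, $w^*w\le p$ and $w^*Fw=Cw^*w$.
Comparing traces gives $t\le1$.
The same argument for $\Theta^{-1}$ gives $t\ge1$.
So $t=1$ and $w^*w=p$.

Now $\Theta(\tilde e)$ and $e$ have the same trace, so some $w_0\in N^\infty$ conjugates $\Theta(\wt A)$ to $A$.
The map $a\mapsto(w_0+w)^*\Theta(a)(w_0+w)$ is an isomorphism $\wt P\to P$ that carries $\wt A$ onto $A$ and $\wt C$ onto $C$.
Apply Proposition~\ref{prop:shape} to it, and take $u=\Theta(\tilde v)^*wv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditions are sufficient by Lemma~\ref{lem:affine}.
Conversely, an isomorphism $\wt M\cong M^t$ gives an isomorphism $\wt M^\infty\to M^\infty$ that multiplies the trace by $t$.
By symmetry, we may assume $\tilde k\ge2$.
By Lemma~\ref{lem:findA}, an inner perturbation of this isomorphism satisfies the hypothesis of Lemma~\ref{lem:findC}.
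The conclusion of that lemma is unaffected by inner perturbations, and it shows that the conditions are necessary.
For the last assertion, apply this to $\Theta\otimes\mathrm{id}$.
Then $uu^*=u^*u=e$, so $u$ is a unitary of $M$.
\end{proof}

\section{The case of one matrix}\label{sec:one}

Now let $k=1$, so that $P$ is amenable.
We call a bimodule over an abelian von Neumann algebra $F$ {\em coarse} if it embeds in a multiple of $L^2(F)\otimes L^2(F)$.
Equivalently, the joint spectral measure of the left and right actions is absolutely continuous with respect to the product measure.
A relative tensor product of bimodules is coarse as soon as one of its factors is.

\begin{lemma}\label{lem:coarse}
The $B$-bimodule $L^2(M)\ominus L^2(A)$ is coarse.
\end{lemma}
\begin{proof}
We first show that the $D$-bimodule $\Hc=L^2(P)\ominus(L^2(A)\oplus L^2(C))$ is coarse.
For $L^2(N)\ominus L^2(A)$, this holds because distinct rows have independent marks.
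For $pL^2(P)e$ and its adjoint, it follows from~\eqref{eq:disint}.

The remaining corner $pL^2(P)p$ is densely spanned by words $w$ in $D$, $s_1$ and $s_1^*$.
By~\eqref{eq:moments}, $\tau(\beta(f)w\beta(g)w^*)$ is a finite sum of integrals over flows.
Each integrand is $f(\xi_l)g(\xi_{l'})$ times a fixed bounded function of compact support.
Since constant labelings are flows, the coordinates $\xi_l$ and $\xi_{l'}$ are either identical or linearly independent.
So the spectral measure of $w$ is absolutely continuous off the diagonal of $\Omega\times\Omega$.
The spectral subspace of the diagonal consists of the $C$-central vectors, and by Lemma~\ref{lem:singular} it is $L^2(C)$.
Thus $\Hc$ is coarse.

The space $L^2(\Mc)\ominus L^2(D)$ is the direct sum of the alternating tensor products, over $D$, of
\[
L^2(P)\ominus L^2(D)=\Hc\oplus\big(L^2(A)\ominus L^2(B)\big)
\]
and $L^2(Q)\ominus L^2(D)=vL^2(B)\oplus L^2(B)v^*$.
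Expand these products and cut by $e$ on both sides.
The summands that contain $\Hc$ are coarse.
Each of $vL^2(B)$ and $L^2(B)v^*$ is supported by $p$ on one side, and in a nonzero summand only $\Hc$ can stand on that side.
So the only other summand is $L^2(A)\ominus L^2(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(a) The amenable subfactors $N$ and $v^*Pv$ of $M$ both contain $B$, and they are free with amalgamation over $B$.
In each of them, choose a unitary of order $3$ that cyclically permutes three projections of $B$ with sum $e$.
The nontrivial powers of these unitaries are killed by $E_B$.
So the two unitaries generate $L(\Zb/3*\Zb/3)$, which is not amenable.
In a free group factor, however, two amenable subalgebras with diffuse intersection generate an amenable subalgebra.
This is the Peterson--Thom conjecture, proved by~\cite{Ha} combined with~\cite{BeC} or~\cite{BoC}.
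Hence there is no embedding.
Finally, $M_k(\Omega)$ contains a copy of $M_1(\Omega)$, namely the algebra generated by $B$ and $x_1$.

(b) Suppose $M$ is not strongly solid.
After cutting by a central projection of the normalizer, we obtain a diffuse amenable $F\subset M$ such that $G=\mathcal N(F)$ has no amenable direct summand.
Since $P$ and $Q$ are amenable, \ref{R3} gives $F\prec_MB$.
Take $q$, $\psi$ and $w$ as in~\eqref{eq:prec}, and let $B_0=\psi(qFq)$, which is diffuse.

Suppose $a\in qMq$ quasi-normalizes $qFq$; in particular, $(qFq)a\subseteq\sum_ia_i(qFq)$ for finitely many $a_i\in qMq$.
Then $B_0w^*aw\subseteq\sum_iw^*a_iwB_0$.
A coarse bimodule over a diffuse algebra has no nonzero subbimodule of finite right dimension.
So Lemma~\ref{lem:coarse} gives $w^*aw\in A$.
By \cite[Lemma~3.5]{Po2}, the weak closure of the $*$-algebra of such elements $a$ contains $qGq$.
Thus $w^*Gw\subseteq A$.
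But $ww^*\in(qFq)'\cap qMq\subseteq G$.
So $G$ has a nonzero abelian corner, which is a contradiction.

(c) By Lemma~\ref{lem:coarse}, $B'\cap M=A$.
An isomorphism $\Theta:\wt M\to M$ that carries $\wt B$ onto $B$ therefore carries $\wt A$ onto $A$, and Lemma~\ref{lem:findC} applies to $\Theta\otimes\mathrm{id}$.
The converse is Lemma~\ref{lem:affine}.
\end{proof}

\end{document}
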